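# From One Block to Many: Black-Box Bounds for Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value under a monotone submodular function is as large as possible. Wang, Zhou, Lavania and Bilmes showed that, for any down-closed constraint, a greedy $\alpha$-approximation for one block gives an $\frac{\alpha}{\alpha m+1}$-approximation for $m$ blocks. For matroids and $p$-systems, other algorithms lose nothing that grows with $m$. We ask how much of the loss is unavoidable when all we have is an $\alpha$-approximation for one block.

We show that any such algorithm, greedy or not, yields the bound $\frac{\alpha}{4\sqrt{\alpha m+1}}$. For coverage functions this is optimal among black-box reductions, up to a constant factor, whenever $\alpha$ is bounded away from 1. A polynomial loss remains even if the reduction can maximize every monotone submodular function within $1-o(1)$ and has unlimited computation: it cannot guarantee more than $m^{-1/90}$. The same proof shows that one cardinality constraint cannot be added to a down-closed constraint in a black-box way with polylogarithmic loss.

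## 1 Introduction

Many applications need several disjoint representative subsets of a ground set $V$, such as the data shards of distributed training. Robust submodular partitioning measures each block by a submodular function $f$ and maximizes the value of the worst block. Wang et al. [15] added the requirement that every block belong to a down-closed family $\mathcal C$.

Their paper has two kinds of guarantee. The first holds for every $\mathcal C$ and converts a greedy bound $\alpha$ for $\max_{S\in\mathcal C}f(S)$ into the bound $\frac{\alpha}{\alpha m+1}$ for $m$ blocks. The second is independent of $m$, but needs $\mathcal C$ to be a matroid. It is natural to hope for both properties at once, since every single-block algorithm would then become a partitioning algorithm of about the same quality. So we ask:

> If we can find one good feasible block, how well can we find $m$ disjoint ones?

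We show that the loss is polynomial in $m$, and we determine it for coverage functions. This class includes the facility location functions used in the experiments of [15].

1. An algorithm we call *Peel-and-Split* reduces the loss factor $\alpha m+1$ to $4\sqrt{\alpha m+1}$. It uses the single-block algorithm only as a black box (Theorem 1).
2. If the black box maximizes coverage functions, a loss of $\Omega(\sqrt{\alpha m+1})$ is necessary for every $m$ and every $\alpha$ bounded away from 1 (Theorem 2).
3. If the black box maximizes all monotone submodular functions, a loss of $m^{1/90}$ is still necessary. In terms of $n=|V|$, the loss exceeds every power of $\log n$ (Theorem 3).

The difficulty in the lower bounds is that a reduction may design its own objectives to steer the black box toward useful sets. We therefore need sets that look almost optimal under *every* permitted objective, yet do not yield $m$ good disjoint blocks under $f$.

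## 2 Related Work

Without constraints, Wei et al. [16] prove a $1/m$ bound for Min-Block Greedy. Barman & Krishnamurthy [3] obtain $\frac{1-1/e}{3}$, Ghodsi et al. [10] obtain $1/3$, Ben Uziahu & Feige [4] obtain $10/27$, and Boehmer [5] obtains $2/5$. Wang et al. [15] obtain $\frac{1-1/e}{5}$ under a matroid constraint, and Amanatidis et al. [1] obtain $\frac1{2p+5}$ under a $p$-system. Boehmer [5] bounds the integrality gap of the configuration LP by 5 under any number of matroid constraints, but solving that LP requires single-block maximization with an additional budget. Hummel [11] gives constant bounds for additive functions under down-closed constraints. For submodular functions under a general down-closed constraint, $\frac{\alpha}{\alpha m+1}$ is the best earlier bound we know.

Santiago & Shepherd [13] study the closest question, the gap between single-agent and multi-agent submodular optimization. They show a constant loss for maximization, in a setting where the objective is a sum, the constraint is on the union of the blocks, and the single-agent algorithm works through the multilinear relaxation. Kulik et al. [12] show that for *linear* objectives a budget can be added in a black-box way, turning $\alpha$ into $\frac{\alpha}{1+\alpha}-\epsilon$. Corollary 1 rules out a submodular analogue.

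Several of our tools are borrowed. The splitting subroutine and its basic inequality are those of Boehmer's truncated greedy algorithm [5]. Hiding feasible sets from a reduction follows the lower bounds of Chawla et al. [6] and Suksompong [14] in mechanism design. The graph in Theorem 2 is a $\mathbb Z_2$-homology cover, whose cut structure was exploited by Arzhantseva et al. [2]. Random unions of classes from partitions that separate all pairs, as in our Lemma 5, also appear in the universal set families of Chekuri et al. [7].

## 3 Preliminaries and Formulation

Throughout, a *submodular function* is also monotone and has $g(\emptyset)=0$. We write $g(X|Z)=g(X\cup Z)-g(Z)$. Restrictions $X\mapsto g(X\cap Z)$, contractions $g(\cdot|Z)$, and truncations $\min\{g,a\}$ with $a\ge0$ are again submodular. A *coverage function* has the form
$$g(S)=\sum_{B\subseteq V}w_B\,\mathbf 1[S\cap B\ne\emptyset],\qquad w_B\ge0 .$$
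Coverage functions are closed under restriction and contraction. Logarithms are to base 2.

Given a submodular function $f$ and a nonempty down-closed family $\mathcal C\subseteq 2^V$, the problem is
$$OPT=\max\Big\{\min_{j\in[m]}f(A_j)\ :\ A_1,\dots,A_m\in\mathcal C\text{ pairwise disjoint}\Big\}.\tag{1}$$
As in [15], items may remain unassigned. An *$\alpha$-oracle* for $\mathcal C$ takes a submodular function $g$ and returns $S\in\mathcal C$ with $g(S)\ge\alpha\max_{X\in\mathcal C}g(X)$.

Let $V(p)$ denote a random set that contains each item independently with probability $p$. We use two consequences of the Chernoff bounds of Chekuri et al. [8, Theorem 1.3]. If $g$ is submodular, $g(v)\le\Delta$ for all $v$, and $\mu=\mathbb E\,g(V(p))$, then
$$\Pr[g(V(p))\le\mu/2]\le e^{-\mu/(8\Delta)},\qquad \Pr[g(V(p))\ge x]\le2^{-x/\Delta}\quad\text{for }x\ge6\mu.\tag{2}$$

### 3.1 Discussion of the Black-Box Model

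Let $\mathcal G$ be a class of submodular functions. A *$\mathcal G$-reduction* is a randomized algorithm that knows $f$, $m$ and $\alpha$ completely and has unlimited computation. It learns about $\mathcal C$ through membership queries and through calls to an $\alpha$-oracle on functions from $\mathcal G$. It makes at most $2^{\sqrt n}$ queries and calls in total, and it may choose them adaptively.

We call $(f,m,\alpha)$ **$\gamma$-hard for $\mathcal G$** if the following holds. For every $\mathcal G$-reduction there are a down-closed $\mathcal C$ with $OPT>0$ and an $\alpha$-oracle for $\mathcal C$ such that the reduction finds a feasible solution of value greater than $\gamma\cdot OPT$ with probability at most $2^{-\sqrt n}$. Hardness for $\alpha$ implies hardness for every smaller $\alpha$.

Our algorithm needs much less than this model allows. It runs in polynomial time and calls the oracle only on restrictions of $f$. The proof in [15] also applies its single-block guarantee to restrictions of $f$, so our algorithm works under their hypothesis.

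## 4 The Peel-and-Split Algorithm

Fix a target $\tau>0$. Every item of value at least $\tau$ becomes a block by itself. From the other items we repeatedly *peel* off the set returned by the oracle. All subsets of a peeled set are feasible, so we can *split* it into blocks of value at least $\tau$ without considering $\mathcal C$.

**Algorithm 1: Split$(S,\tau)$**

For $N=1,2,\dots$:

1. Start with $N$ empty blocks and all of $S$ unassigned. Call a block *open* if its value is below $\tau$.
2. While there are an unassigned item and an open block, choose such a pair $(v,A)$ maximizing $f(v|A)$, and add $v$ to $A$.
3. If some block is still open, return the $N-1$ blocks of the preceding run (none if $N=1$).

**Algorithm 2: Peel-and-Split$(f,m,\delta)$**

1. Delete the items $v$ with $\{v\}\notin\mathcal C$. Let $s$ be the $m$-th largest singleton value, or 0 if fewer than $m$ items remain. If $s=0$, return $m$ empty blocks.
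2. For each $\tau\in\{s,(1+\delta)s,(1+\delta)^2s,\dots\}$ with $\tau\le ns$, start afresh and do the following.
   - Make each item with $f(v)\ge\tau$ a block. Let $V'$ be the set of the other items.
   - Call the oracle on $X\mapsto f(X\cap V')$, and let $S$ be its answer intersected with $V'$. Add the blocks of Split$(S,\tau)$ and remove $S$ from $V'$. Repeat until $S=\emptyset$.
3. Return $m$ blocks from the largest $\tau$ that produced at least $m$.

**Theorem 1 (Peel-and-Split).** *For every down-closed $\mathcal C$ with an $\alpha$-oracle and every $\delta\in(0,1]$, Alg. 2 returns a feasible solution with*
$$\min_{j\in[m]}f(A_j)\ge\frac{\alpha}{(1+\delta)\,(1+2\alpha+2\sqrt{\alpha m})}\,OPT .$$
*It makes $O(n\delta^{-1}\log n)$ oracle calls and $\mathrm{poly}(n,1/\delta)$ evaluations of $f$. For $\delta=1/10$ the ratio is at least $\frac{\alpha}{4\sqrt{\alpha m+1}}$.*

For small $\delta$, this improves on $\frac{\alpha}{\alpha m+1}$ as soon as $\alpha m\ge8$.

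The proof is in Appendix A. Suppose that a target $\tau$ produces too few blocks. Then each peeled set takes only about $\tau$ from an average optimal block. So about $OPT/\tau$ rounds each return a set of value $\Omega(\alpha\, OPT)$, and each such set splits into about $\alpha\, OPT/\tau$ blocks. This gives $m$ blocks once $\tau$ is a small multiple of $\min\{\alpha,\sqrt{\alpha/m}\}\,OPT$.

## 5 Lower Bounds for Black-Box Reductions

The square root in Theorem 1 is the right answer for coverage functions.

**Theorem 2 (Tightness for Coverage Functions).** *There is an absolute constant $c$ with the following property. For every $m\ge2$ and $\alpha\in(0,1)$, there are coverage functions $f$ on arbitrarily large ground sets such that $(f,m,\alpha)$ is $\gamma$-hard for the class of coverage functions, where*
$$\gamma=\frac{c}{1-\alpha}\cdot\frac{\alpha}{\sqrt{\alpha m+1}} .$$

In particular, this bound applies to every reduction that calls the oracle only on restrictions and contractions of $f$. Allowing arbitrary submodular objectives does not remove the polynomial loss.

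**Theorem 3 (Arbitrary Submodular Queries).** *Let $\mathcal G$ be the class of all submodular functions.*

*(a) For every sufficiently large $m$ there is a coverage function $f$ such that $(f,m,1-17/\log m)$ is $m^{-1/90}$-hard for $\mathcal G$.*

*(b) For infinitely many $n$ there are a coverage function $f$ on $n$ items, a number $m$, and $\alpha=1-o(1)$ such that $(f,m,\alpha)$ is $2^{-\Omega((\log n)^{1/3}/\log\log n)}$-hard for $\mathcal G$.*

Both proofs follow one plan (Appendix B). Let $k=n/m$, and call $S$ *wasteful* if $f(X)\le\rho(k+|X|)$ for all $X\subseteq S$, where $\rho$ is small. A wasteful set can be valuable, but only by using far more than its share of $k$ items. The constraint allows all wasteful sets, together with the subsets of the blocks of a hidden random partition. If every permitted objective rates some wasteful set nearly as high as a random block, the oracle never has to reveal the partition.

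For Theorem 2, $f$ counts neighbors in an $m$-regular graph of large girth. For constant $\alpha$, we construct a random vertex set of density about $m^{-1/2}$ in which each vertex has only an $O(m^{-1/2})$ fraction of its neighbors outside the set. Such a set is wasteful. It nevertheless meets any fixed set of $m$ vertices with constant probability, which is enough for coverage objectives.

For Theorem 3, we start from a fact about grids. Under every submodular function, a union of random rows and random columns has at least half the expected value of a sparse independent sample. We intersect $T=\Theta(\log m)$ such unions, taken from $T$ different grid structures on $V$. This costs a factor $2^T$ in value, which we recover by taking a union of independent copies. The result is still wasteful, with $\rho$ exponentially small in $T$.

The same instances are hard for two related problems.

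**Corollary 1 (Welfare and an Added Cardinality Constraint).** *Theorems 2 and 3 also hold when the minimum in Eq. (1) is replaced by a sum. They also hold for the single-block problem $\max\{f(S):S\in\mathcal C,\ |S|\le n/m\}$.*

## 6 Conclusions

For a constant $\alpha<1$, the black-box cost of passing from one feasible block to $m$ is $\Theta(\sqrt m)$ for coverage functions and $m^{\Theta(1)}$ for submodular functions. A guarantee independent of $m$ must therefore use more about the constraint than its single-block approximability.

We leave open the exact exponent for arbitrary submodular queries, which lies between $1/90$ and $1/2$. Our lower bounds are oracle bounds. They use ground sets of size superpolynomial in $m$, they need $\alpha<1$, and they do not exclude a better guarantee when the single-block algorithm is known to be greedy.

## A Proofs for the Peel-and-Split Algorithm

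**Lemma 1 (Splitting, after [5]).** *Suppose that $f(v)<\tau$ for all $v\in S$ and that Split$(S,\tau)$ returns $N$ blocks. Then any disjoint sets $X_1,\dots,X_p\subseteq S$ satisfy $\sum_jf(X_j)\le(p+2N)\tau$.*

*Proof.* The run with $N+1$ blocks ends with an open block $A$, so it assigns every item. An item $v$ placed in another block gained at least its marginal value to $A$ at that time, which is at least $f(v|A)$. Each of the $N$ other blocks has value below $2\tau$. Hence $\sum_{v\in S}f(v|A)\le2N\tau$. Now sum the inequality $f(X_j)\le f(A)+\sum_{v\in X_j}f(v|A)$ over $j$. ∎

**Proof of Theorem 1.** For each target $\tau$, the blocks produced are disjoint, feasible, and of value at least $\tau$. Suppose that $\tau$ produces fewer than $m$ blocks. Let $m-m'$ be the number of items of value at least $\tau$, so $m'\ge1$. Some $m'$ blocks $O_1,\dots,O_{m'}$ of an optimal solution avoid these items.

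Let $S_1,S_2,\dots$ be the peeled sets, continued by empty sets after the loop ends. These empty sets still satisfy the oracle's guarantee, because $V'$ no longer changes. Let $N_i$ be the number of blocks obtained from $S_i$, so $\sum_iN_i<m'$. By Lemma 1,
$$\sum_{h<i}\sum_{j\le m'}f(O_j\cap S_h)\le\sum_{h<i}(m'+2N_h)\tau\le(i+1)m'\tau .$$
By subadditivity, at the start of round $i$ some feasible set $O_j\cap V'$ has value at least $OPT-(i+1)\tau$. Lemma 1 with $p=1$ then gives
$$(1+2N_i)\tau\ge f(S_i)\ge\alpha\big(OPT-(i+1)\tau\big).$$
Averaging over $i=1,\dots,t$ with $t=\lceil2\sqrt{m/\alpha}\,\rceil$, we get
$$\frac{OPT}{\tau}<\frac1\alpha+\frac{2m}{\alpha t}+\frac{t+3}2\le\frac1\alpha+2+2\sqrt{m/\alpha}.$$
So every target $\tau\le\tau^*:=\alpha\,OPT/(1+2\alpha+2\sqrt{\alpha m})$ produces at least $m$ blocks.

Some optimal block avoids the $m-1$ most valuable items, so $OPT\le ns$. This settles the case $s=0$. If $s>0$, the target $s$ succeeds by singletons alone. Either $s\ge\tau^*$, or some target lies in $[\tau^*/(1+\delta),\tau^*]$. This proves the bound.

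There are $O(\delta^{-1}\log n)$ targets, each with at most $n+1$ oracle calls, and Split stops after at most $n+1$ runs. Finally, $3+2\sqrt{\alpha m}\le\sqrt{13}\sqrt{\alpha m+1}$ and $1.1\sqrt{13}<4$. ∎

## B Proofs for the Lower Bounds

### B.1 Hiding a Random Partition

Let $k=n/m$, and let $R=V(1/m)$ be independent of all other random choices. Call $f$ *spread* if $f(v)=1$ for all $v$ and $\mathbb Ef(R)\ge k/2$. Define
$$\mathcal D(\rho)=\{S\subseteq V:\ f(X)\le\rho(k+|X|)\text{ for all }X\subseteq S\}.$$
This family is down-closed. If $f$ is spread, it contains every set of size at most $\rho k$. Since $\gamma$-hardness is trivial for $\gamma\ge1$, we only need to consider $\rho\le1$.

**Lemma 2 (Hiding).** *Let $f$ be spread, $m\ge2$, $\alpha\in(0,1)$ and $\rho\in(0,1]$. Suppose that $n$ exceeds an absolute constant and $(1-\alpha)\rho k\ge4n^{2/3}$. For $g\in\mathcal G$, put*
$$M=\max_{S\in\mathcal D(\rho)}g(S),\qquad \hat g=\min\{g,2M/\alpha\}.$$
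*Suppose that for every $g\in\mathcal G$ some $S\in\mathcal D(\rho/2)$ satisfies*
$$\mathbb E\,\hat g(R|S)\le\frac{(1-\alpha)M}{6\alpha}.\tag{3}$$
*Then $(f,m,\alpha)$ is $8\rho$-hard for $\mathcal G$.*

*Proof.* We first show that every $g\in\mathcal G$ satisfies
$$\Pr[\alpha g(R)>M]\le2^{-n^{2/3}}.\tag{4}$$
All singletons are in $\mathcal D(\rho)$, so $M=0$ implies $g=0$. Otherwise let $\Delta=4M/(\alpha\rho k)$. Starting from $S$, add items one at a time as long as some item has $\hat g$-marginal value above $\Delta$. Since $\hat g\le2M/\alpha$, at most $\rho k/2$ items are added. The resulting set $S'$ is therefore in $\mathcal D(\rho)$.

Let $x=(1-\alpha)M/\alpha$. The function $\hat g(\cdot|S')$ has singleton values at most $\Delta$, and its expectation on $R$ is at most $x/6$. By Eq. (2), we have $\hat g(R|S')<x$ except with probability $2^{-x/\Delta}=2^{-(1-\alpha)\rho k/4}$. In that case $\hat g(R)<M+x=M/\alpha$, and so $g(R)=\hat g(R)<M/\alpha$. This proves Eq. (4).

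Next, assign every item independently and uniformly to one of $O_1,\dots,O_m$. Each $O_j$ is distributed as $R$. Let
$$\mathcal C=\mathcal D(\rho)\cup2^{O_1}\cup\dots\cup2^{O_m}.$$
All singletons are feasible, so $OPT>0$. For each $g$, fix a maximizer $S_g$ over $\mathcal D(\rho)$, independently of the partition. The oracle returns $S_g$ whenever this is a valid $\alpha$-approximation over $\mathcal C$. Otherwise it returns an exact maximizer.

Fix the random bits of a reduction. Consider its *reference run*, in which the constraint is $\mathcal D(\rho)$ and the oracle always returns $S_g$. This run does not depend on the partition. Call the partition *good* if:

1. $\alpha g(O_j)\le g(S_g)$ for every $j$ and every $g$ queried in the reference run;
2. no set outside $\mathcal D(\rho)$ that is queried or output in the reference run lies inside an $O_j$;
3. $f(O_j)\ge k/4$ for every $j$.

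A set outside $\mathcal D(\rho)$ has more than $\rho k$ items, so it lies inside a given $O_j$ with probability at most $2^{-\rho k}$. By Eqs. (2) and (4), the partition fails to be good with probability at most
$$2^{\sqrt n}m\,2^{-n^{2/3}}+(2^{\sqrt n}+m)\,m\,2^{-\rho k}+m\,e^{-k/16}.$$
Since $m\le n$ and $k\ge\rho k\ge4n^{2/3}$, this is at most $2^{-\sqrt n}$ for large $n$.

For a good partition, the real run coincides with the reference run. If its output $A_1,\dots,A_m$ is feasible, then all its blocks are in $\mathcal D(\rho)$, and
$$\sum_jf(A_j)\le\rho\Big(mk+\sum_j|A_j|\Big)\le2\rho n.\tag{5}$$
The output thus has value at most $2\rho k$, while $OPT\ge k/4$. Averaging over the random bits and the partition gives one fixed partition for which the reduction exceeds $8\rho\cdot OPT$ with probability at most $2^{-\sqrt n}$. ∎

We will obtain Eq. (3) from the following lemma.

**Lemma 3 (Independent Copies).** *Let $\mathcal G$ be closed under contraction. Let $W$ be a random set with $\mathbb Eg(R)\le\Lambda\,\mathbb Eg(W)$ for all $g\in\mathcal G$, and let $W^*$ be the union of $r$ independent copies of $W$. Then $\mathbb E\,g(R|W^*)\le\frac\Lambda r\,\mathbb E\,g(W^*)$ for all $g\in\mathcal G$.*

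*Proof.* Let $Z_i$ be the union of the first $i$ copies. Condition on $Z_i$ and apply the hypothesis to $g(\cdot|Z_i)$. This gives
$$\mathbb E\,g(R|W^*)\le\mathbb E\,g(R|Z_i)\le\Lambda\,\mathbb E[g(Z_{i+1})-g(Z_i)].$$
Average over $i=0,\dots,r-1$. ∎

### B.2 Proof for Coverage Queries

Assume for now that $\alpha\ge4/m$, so $m\ge5$. Choose an integer $d$ such that $\sigma=2^{-d}$ satisfies $\frac12\sqrt{\alpha/m}<\sigma\le\sqrt{\alpha/m}$. Then $1/m<\sigma<1/2$ and $\sigma^2m\le1$.

**The ground set.** Regular graphs of any degree at least 3 and arbitrarily large girth exist [9]. Let $H$ be a large connected $m$-regular graph of girth greater than $m^4$, and fix a vertex $o$ of $H$. An *item* is an edge set $x\subseteq E(H)$ whose set of odd-degree vertices is $\{o\}\triangle\{u\}$ for some vertex $u$. We write $\pi(x)=u$. Each fiber $\pi^{-1}(u)$ is a coset of the cycle space of $H$ over $\mathbb F_2$.

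For each edge $e$ of $H$ at $\pi(x)$, join $x$ to $x\triangle\{e\}$ by an edge of *color* $e$. This defines an $m$-regular graph $G$ on the set $V$ of items. It has two properties.

- **(P1)** The ends of a non-backtracking walk in $G$ of length between 1 and $m^4$ have different images under $\pi$. Indeed, the walk projects to a non-backtracking walk in $H$ that is shorter than the girth.
- **(P2)** Call distinct items $x,y$ *close* if $|x\triangle y|<m^2$. Close items are joined by a path in $G$ whose colors are exactly the edges of $x\triangle y$. Indeed, $x\triangle y$ is a nonempty forest whose set of odd-degree vertices is $\{\pi(x)\}\triangle\{\pi(y)\}$. It is therefore a path from $\pi(x)$ to $\pi(y)$, and we can toggle its edges in order.

Let $f(S)=|N_G(S)|/m$, where $N_G(S)$ is the set of vertices with a neighbor in $S$. This is a coverage function. It is spread, because $\mathbb Ef(R)=k(1-(1-1/m)^m)$.

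**The random set.** Make each edge $e$ of $H$ *active* independently with probability $\sigma$. Let $\xi_e$ be uniform in $\mathbb F_2^d$ if $e$ is active, and let $\xi_e=0$ otherwise. Let $\xi_0$ be uniform in $\mathbb F_2^d$. All uniform choices are independent. Give the item $x$ the label
$$\varphi(x)=\xi_0+\sum_{e\in x}\xi_e .$$
Conditional on the set of active edges, $\varphi(x)=0$ has probability $\sigma$. Under the same conditioning, $\varphi(x)=\varphi(y)=0$ has probability $\sigma^2$ if $x\triangle y$ contains an active edge, and probability $\sigma$ otherwise.

Let $\Omega$ be the event that $z\mapsto\sum_{e\in z}\xi_e$ maps the cycle space onto $\mathbb F_2^d$. On $\Omega$, exactly $\sigma n$ items have label 0. If $\Omega$ fails, some nonzero linear functional $\psi$ vanishes on the image. For fixed $\psi$, the bits $\psi(\xi_e)$ are independent and equal 1 with probability $\sigma/2$. Given the bits on a spanning tree, vanishing on all cycles prescribes every other bit. Hence, for $H$ large enough,
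$$\Pr[\Omega\text{ fails}]\le2^d(1-\sigma/2)^{|E(H)|-|V(H)|+1}\le\sigma^2/4 .$$

Call $x$ *calm* if at most $3\sigma m$ edges at $\pi(x)$ are active. On $\Omega$, let $W$ be the set of calm items with label 0. Otherwise let $W=\emptyset$. Labels do not change along edges of inactive color, so
$$f(X)\le\sigma k+3\sigma|X|\qquad\text{for all }X\subseteq W.\tag{6}$$

**Lemma 4 (Hitting).** *Every $B\subseteq V$ satisfies $\Pr[W\cap B\ne\emptyset]\ge\sigma^2\min\{|B|,m\}/320$.*

*Proof.* We may assume $1\le q:=|B|\le m$. Put $a=\sigma^2q$, so $a\le1$. Let $F$ be the subgraph of $G$ consisting of the vertices in $B$ and the paths from (P2) for all close pairs in $B$. It has fewer than $m^4$ edges. By (P1), $F$ is a forest, and the edges within any one of its trees have distinct colors. Root each tree at a member of $B$, and let $t$ be the number of trees.

If distinct items $x,y$ are not close, then $x\triangle y$ has no active edge with probability at most $(1-\sigma)^{m^2}\le e^{-m}\le\sigma$. Thus
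$$\Pr[\varphi(x)=\varphi(y)=0]\le2\sigma^2.\tag{7}$$
This remains true conditional on any specified edges being active. In both cases below we use the inequality $\Pr[N>0]\ge(\mathbb EN)^2/\mathbb EN^2$.

*Case 1: $t\ge\sigma q$.* Let $N$ count the roots that lie in $W$. By Markov's inequality, an item is calm with probability at least $2/3$. So it lies in $W$ with probability at least $2\sigma/3-\sigma^2/4\ge\sigma/4$. No two roots are close, so Eq. (7) gives $\mathbb EN^2\le\sigma t+2(\sigma t)^2$. Since $\sigma t\ge a$,
$$\Pr[N>0]\ge\frac{\sigma t}{16(1+2\sigma t)}\ge\frac{a}{16(1+2a)}\ge\frac a{48}.$$

*Case 2: $t<\sigma q$.* At least $q/2$ members of $B$ are not roots. For such a member $x$, let $e(x)$ be the color of the edge to its parent in $F$. Let $E_x$ be the event that $e(x)$ is active and $\varphi(x)=0$, so $\Pr[E_x]=\sigma^2$. Let $N$ count the non-roots $x\in B$ for which $E_x$ holds and $x\in W$.

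With probability at least $1/2$, at most $2\sigma m$ of the other edges at $\pi(x)$ are active. In that case $x$ is calm, because $\sigma m\ge1$. So each non-root is counted with probability at least $\sigma^2/2-\sigma^2/4$, and $\mathbb EN\ge a/8$.

For distinct non-roots $x,y\in B$ there are three possibilities.

- They are close. Then they lie in one tree, so $e(x)\ne e(y)$. The path between them contains the parent edge of at least one of them, so $e(x)$ or $e(y)$ is in $x\triangle y$. Hence $\Pr[E_x\cap E_y]=\sigma^4$.
- They are not close and $e(x)\ne e(y)$. By Eq. (7), $\Pr[E_x\cap E_y]\le2\sigma^4$.
- They are not close and $e(x)=e(y)$. By Eq. (7), $\Pr[E_x\cap E_y]\le2\sigma^3$. A color occurs at most once per tree, so there are at most $qt\le\sigma q^2$ such ordered pairs.

Therefore $\mathbb EN^2\le a+4a^2\le5a$, and $\Pr[N>0]\ge a/320$. ∎

**Proof of Theorem 2.** First let $\alpha\ge4/m$. We have $\Pr[R\cap B\ne\emptyset]\le\min\{|B|,m\}/m$. So by Lemma 4, every coverage function $g$ satisfies
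$$\mathbb Eg(R)\le\frac{320}{\sigma^2m}\,\mathbb Eg(W)\le\frac{1280}\alpha\,\mathbb Eg(W).$$
Let $r=\lceil7680/(1-\alpha)\rceil$ and $\rho=2r\sigma$. By Eq. (6) and subadditivity, the union $W^*$ of $r$ independent copies of $W$ always lies in $\mathcal D(\rho/2)$. In particular, $g(W^*)\le M$. By Lemma 3, some outcome $S$ of $W^*$ has
$$\mathbb E\,\hat g(R|S)\le\mathbb E\,g(R|S)\le\frac{1280M}{\alpha r}\le\frac{(1-\alpha)M}{6\alpha}.$$
The size conditions of Lemma 2 hold once $H$ is large. The lemma gives hardness $16r\sigma=O\big(\sqrt{\alpha/m}/(1-\alpha)\big)$.

Now let $\alpha<4/m$. Take $f(S)=|S|$ on a large ground set, and let $\rho=18\alpha/(1-\alpha)$. Cutting $R$ into pieces of at most $\lfloor\rho k\rfloor$ items gives
$$\mathbb Eg(R)\le(k/\lfloor\rho k\rfloor+1)M\le3M/\rho .$$
So Eq. (3) holds with $S=\emptyset$, and Lemma 2 gives hardness $144\alpha/(1-\alpha)$.

In its range of $\alpha$, each of the two bounds is $O\big(\frac{\alpha}{(1-\alpha)\sqrt{\alpha m+1}}\big)$. ∎

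### B.3 Proof for Arbitrary Submodular Queries

We say that partitions $P_1,\dots,P_b$ of $V$ *separate items* if no two distinct items share a class in all of them.

**Lemma 5 (Rows and Columns).** *Let $P_1,\dots,P_b$ separate items. Select every class of every $P_i$ independently with probability $\epsilon$. Let $U_i$ be the union of the selected classes of $P_i$. Then every submodular $g$ satisfies*
$$\mathbb E\,g(V(\epsilon^b))\le2\,\mathbb E\,g(U_1\cup\dots\cup U_b).$$

*Proof.* Let $h$ be submodular on a finite set $I$, and let $Y=I(\epsilon)$. We have $h(Y)\ge\sum_{u\in Y}h(u|Y\setminus u)$, and the event $u\in Y$ is independent of $Y\setminus u$. Therefore
$$\mathbb E\sum_{u\in I}h(u|Y)\le\mathbb E\sum_{u\in I}h(u|Y\setminus u)\le\epsilon^{-1}\,\mathbb E\,h(Y).\tag{8}$$

Let $Q_i$ be the common refinement of $P_1,\dots,P_i$, and put
$$Z_i=U_1\cup\dots\cup U_i,\qquad\Phi_i=\mathbb E\sum_{C\in Q_i}g(C|Z_i).$$
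Applying Eq. (8) to the classes of $P_1$ gives $\Phi_1\le\epsilon^{-1}\mathbb Eg(U_1)$.

Now fix $Z_i$ and a class $C\in Q_i$. The classes of $Q_{i+1}$ inside $C$ lie in distinct classes of $P_{i+1}$. So $U_{i+1}\cap C$ includes each of them independently with probability $\epsilon$. Applying Eq. (8) to these classes and to $g(\cdot|Z_i)$ gives
$$\mathbb E\sum_{\substack{C'\in Q_{i+1}\\C'\subseteq C}}g(C'|Z_{i+1})\le\mathbb E\sum_{\substack{C'\in Q_{i+1}\\C'\subseteq C}}g\big(C'\,\big|\,Z_i\cup(U_{i+1}\cap C)\big)\le\epsilon^{-1}g(C|Z_i).$$
Hence $\Phi_{i+1}\le\epsilon^{-1}\Phi_i$, and so $\Phi_b\le\epsilon^{-b}\,\mathbb Eg(Z_b)$. The classes of $Q_b$ are singletons. Taking $V(\epsilon^b)$ independent of $Z_b$, we conclude that
$$\mathbb E\,g(V(\epsilon^b))\le\mathbb Eg(Z_b)+\epsilon^b\Phi_b\le2\,\mathbb Eg(Z_b).\qquad∎$$

Put $\beta=0.88^T$. A *$T$-level grid* on $V$ consists of two families of partitions of $V$. The partitions $L_j$, for $j\in J$, have classes of size $m$, which we call *lines*. The partitions $P_{\ell,i}$ are indexed by levels $\ell\in[T]$ and by $i\in[b]$, where $b\ge2$. We require the following.

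- **(G1)** For each level $\ell$, the partitions $P_{\ell,1},\dots,P_{\ell,b}$ separate items.
- **(G2)** For each $s\in[b]^T$ and for all but a $\beta$ fraction of the $j\in J$, the partition $L_j$ refines $P_{\ell,s_\ell}$ for at least $T/4$ levels $\ell$.
- **(G3)** $m\ge(256(b-1))^{bT}$ and $n\ge m^6$.

Define
$$f(S)=\frac1{|J|}\sum_{j\in J}\#\{\text{lines of }L_j\text{ that meet }S\}.$$
This is a coverage function. It is spread, since again $\mathbb Ef(R)=k(1-(1-1/m)^m)$.

**Lemma 6 (Grids Are Hard).** *For every $T$-level grid with $T$ larger than an absolute constant, $(f,m,1-1/T)$ is $16\beta$-hard for the class of all submodular functions.*

*Proof.* Let $\alpha=1-1/T$, $\rho=2\beta$ and $\epsilon=1/(256(b-1))$. Select every class of every $P_{\ell,i}$ independently with probability $\epsilon$. Let $U_{\ell,i}$ be the union of the selected classes of $P_{\ell,i}$, and let
$$W=\bigcap_{\ell\in[T]}\ \bigcup_{i\in[b]}U_{\ell,i}.$$

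*The set $W$ is valuable.* Write $V(\epsilon^{bT})$ as an intersection of $T$ independent copies of $V(\epsilon^b)$. Replace these copies, one at a time, by the sets $\bigcup_iU_{\ell,i}$. At each step, condition on the intersection $Z$ of the other $T-1$ sets and apply Lemma 5 to $X\mapsto g(X\cap Z)$. Since $1/m\le\epsilon^{bT}$, we get
$$\mathbb Eg(R)\le2^T\,\mathbb Eg(W)\qquad\text{for every submodular }g.\tag{9}$$

*The set $W$ is wasteful.* Say that level $\ell$ *marks* a line of $L_j$ if, for some $i$, the partition $L_j$ refines $P_{\ell,i}$ and the line lies in $U_{\ell,i}$. By (G1), $L_j$ refines at most $b-1$ partitions of any level. So the levels mark a given line independently, each with probability at most $1/256$.

Call a line *heavy* if it has at least $T/4$ marks. Applying Markov's inequality to $81^{\#\text{marks}}$, a line is heavy with probability at most
$$81^{-T/4}(1+80/256)^T=(7/16)^T .$$
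For $v\in W$, choose $s$ with $v\in U_{\ell,s_\ell}$ for all $\ell$. Whenever $L_j$ refines $P_{\ell,s_\ell}$, level $\ell$ marks the line of $L_j$ through $v$. By (G2), that line is heavy for all but a $\beta$ fraction of the $j$.

*Taking copies.* Let $W^*$ be the union of $r=36T2^T$ independent copies of $W$. Let $K$ be the average, over $j\in J$, of the number of lines of $L_j$ that are heavy in at least one copy. Counting these lines separately from the others gives
$$f(X)\le K+\beta|X|\quad\text{for all }X\subseteq W^*,\qquad\mathbb EK\le r(7/16)^Tk=36T(7/8)^Tk.$$
Fix $g$, and let $M$ and $\hat g$ be as in Lemma 2. By Eq. (9), Lemma 3 applies to $\hat g$ and gives
$$\mathbb E\,\hat g(R|W^*)\le\frac{2^T}r\cdot\frac{2M}\alpha=\frac{M}{18T\alpha}.$$
By Markov's inequality and a union bound, there is an outcome $S$ of $W^*$ for which both
$$K\le108T(7/8)^Tk\qquad\text{and}\qquad\mathbb E\,\hat g(R|S)\le\frac M{6T\alpha}.$$
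The second inequality is Eq. (3). Since $7/8<0.88$, the first gives $K\le\beta k$ for large $T$, and so $S\in\mathcal D(\rho/2)$.

Finally, (G3) gives $m\ge2T/\beta$, so $(1-\alpha)\rho k=2\beta n/(Tm)\ge4n/m^2\ge4n^{2/3}$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** We construct two grids. In both, (G2) will follow from
$$\Pr[\mathrm{Bin}(T,\tfrac12)<T/4]\le3^{T/4}\,\mathbb E\,3^{-\mathrm{Bin}(T,1/2)}=\big(3^{1/4}\cdot\tfrac23\big)^T<0.878^T.\tag{10}$$

*(a)* Let $T=\lfloor(\log m)/16\rfloor$, $b=2$, $J=\{1,2\}^T$ and $V=[m]^J$. Two items share a line of $L_j$ if they agree outside coordinate $j$. They share a class of $P_{\ell,i}$ if they agree outside the set of coordinates $\{j:j_\ell=i\}$.

The two coordinate sets of a level are disjoint, which gives (G1). The partition $L_j$ refines $P_{\ell,s_\ell}$ exactly when $j_\ell=s_\ell$, so Eq. (10) gives (G2). Condition (G3) holds for $T\ge3$. For large $m$ we have $1/T\le17/\log m$. Also $\log(1/0.88)/16>0.0115>1/90$, so $16\beta\le m^{-1/90}$ for large $m$. Now apply Lemma 6.

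*(b)* Let $T$ be large and $b=\lceil2T\log T\rceil$. We first choose bases $(a_{\ell,i})_{i\in[b]}$ of $\mathbb F_2^b$, one for each level, such that $a_{1,s_1},\dots,a_{T,s_T}$ are linearly independent for every $s\in[b]^T$. Given the earlier bases, exclude every sum that uses at most one vector from each of them. This excludes at most $(b+1)^{T-1}\le T^{2T-2}<2^{b-1}$ vectors. More than half of $\mathbb F_2^b$ remains, so the remaining vectors contain a basis, which we take as the next one.

Let $m$ be the least power of 2 that is at least $(256b)^{bT}$. Let $V=\mathbb F_m^b$ and $J=\mathbb F_2^b\setminus\{0\}$, viewing $\mathbb F_2$ as a subfield of $\mathbb F_m$. Let $L_j$ consist of the affine lines with direction $j$. Let $P_{\ell,i}$ consist of the level sets of $v\mapsto\langle a_{\ell,i},v\rangle$.

A basis over $\mathbb F_2$ is also a basis over $\mathbb F_m$, which gives (G1). The partition $L_j$ refines $P_{\ell,s_\ell}$ exactly when $\langle a_{\ell,s_\ell},j\rangle=0$. For $j$ uniform in $\mathbb F_2^b$, these $T$ events are independent and have probability $1/2$. Conditioning on $j\ne0$ at most doubles the bound in Eq. (10), and $2\cdot0.878^T\le\beta$ for large $T$. This gives (G2), and (G3) is immediate.

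Finally, $\log n=b\log m=O(T^3\log^3T)$ and $T\le\log n$. Hence $T=\Omega((\log n)^{1/3}/\log\log n)$, and Lemma 6 gives the claim. ∎

**Proof of Corollary 1.** Only the last paragraph of the proof of Lemma 2 changes. For the sum objective, Eq. (5) bounds the value of the output by $2\rho n$, while a good hidden partition has total value at least $n/4$. For the single-block problem, a set in $\mathcal D(\rho)$ with at most $k$ items has value at most $2\rho k$, while the smallest hidden block has at most $k$ items and value at least $k/4$. In both cases the ratio is at most $8\rho$. ∎
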